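# Approximability of Mean–Covariance Distributionally Robust Optimization under Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case expectation of a maximum of $K$ affine functions of a random vector made of independent blocks. Each block has a known mean, a known upper bound on its covariance, and unrestricted support. We call the excess of this expectation over the loss at the mean the *premium*. A semidefinite program of polynomial size, jointly convex in the coefficients of the loss, approximates the premium within a factor $4e\ln K$. Under the Exponential Time Hypothesis, and when the block dimension is part of the input, no polynomial-time algorithm improves this factor by more than a power of $\ln\ln K$. Nevertheless, any fixed relative accuracy can be reached in quasi-polynomial time. For the expected-utility objective of the distributionally robust knapsack problem, we show that replacing independence by zero correlation costs no more than doubling the covariances, and we give a polynomial-time additive approximation scheme for evaluating the objective.

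**Key words.** distributionally robust optimization, independence, semidefinite programming, approximation algorithms, knapsack problem

**AMS subject classifications.** 90C15, 90C22, 90C59, 68Q17

## 1. Introduction

In the distributionally robust stochastic knapsack problem of Cheng, Delage, and Lisser [4], one solves

$$\underset{x\in\mathcal X}{\text{maximize}}\quad \inf_{F\in\mathcal D}\ \mathbb E_F[u(x^T\tilde Rx)]. \tag{1.1}$$

Here $\mathcal X$ is the set of selections satisfying a robust chance constraint, $u$ is concave and piecewise linear, and $\tilde R$ is linear in random vectors $\xi_1,\dots,\xi_M\in\mathbb R^m$. In their multidimensional model these blocks are independent, with given means and covariance bounds.

Independence makes $\mathcal D$ nonconvex, so the duality theory of moment problems does not apply. Theorem 4.3 of [4] therefore replaces independence by zero correlation in the objective. This is conservative, and it is exact for linear $u$. Two questions remain. How much is lost? And how accurately can the model with independence be solved?

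We treat these questions for an arbitrary convex piecewise linear loss

$$f(\xi)=\max_{1\le k\le K}\Big(b_k+\sum_{j=1}^M a_{jk}^T\xi_j\Big),\qquad K\ge2. \tag{1.2}$$

This covers the negative of the utility in (1.1), as well as the largest overflow of a multidimensional knapsack with independent items. After an affine change of variables, each block has mean zero and covariance at most $I$. For $t>0$, let $\mathcal D_t$ be the set of laws under which the blocks are independent, $\mathbb E\xi_j=0$, and $\mathbb E\xi_j\xi_j^T\preceq tI$. Define

$$V(t)=\sup_{F\in\mathcal D_t}\mathbb E_Ff(\xi),\qquad \Pi=V(1)-f(0).$$

The *premium* $\Pi\ge0$ is the part of the worst-case loss that is due to uncertainty. An algorithm has *ratio* $\alpha$ if it returns a number in $[\Pi/\alpha,\Pi]$.

Put $\Lambda=2e\ln K$, let $\ell$ be the input length, and consider the semidefinite program (SDP)

$$
\begin{aligned}
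L(t)=\underset{c,\,q_j,\,Q_j}{\text{minimum}}\quad & c+t\sum_{j=1}^M\operatorname{tr}Q_j\\
\text{subject to}\quad&\begin{bmatrix}Q_j&(q_j-a_{jk})/2\\ (q_j-a_{jk})^T/2&c-b_k\end{bmatrix}\succeq0\quad\forall j,k.
\end{aligned}\tag{1.3}
$$

**Theorem 1.1.** *For losses of the form* (1.2)*, with $K$, $M$, and $m$ part of the input, the following hold.*

1. *$L(t/2)\le V(t)\le L(\Lambda t)$. The number $(L(1)-f(0))/2$ approximates $\Pi$ with ratio $4e\ln K$.*
2. *For $\epsilon\in(0,1)$, a deterministic algorithm with running time $\exp(\operatorname{poly}(\log\ell,1/\epsilon))$ returns a number $\hat\Pi\ge(1-\epsilon)\Pi$ and a finitely supported $F\in\mathcal D_1$ with $\mathbb E_Ff\ge f(0)+\hat\Pi$.*
3. *Under the Exponential Time Hypothesis (ETH), there is a constant $C$ such that no deterministic polynomial-time algorithm has ratio $\ln K/(\ln\ln K)^C$ for all large $K$. Moreover, for $\nu<2$, no deterministic algorithm with running time $\exp(O((\log \ell)^\nu))$ has a constant ratio.*

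Thus, under ETH, the explicit program (1.3) has the best ratio attainable in polynomial time, up to a power of $\ln\ln K$. The zero-correlation relaxation, in contrast, can be wrong by a power of $K$ (Example 3.5). For the particular objective (1.1), we show that it overstates the premium by a factor of at most two.

Section 2 discusses earlier work. Section 3 proves part 1 and applies it to the knapsack model. Section 4 proves part 2 and extends it to optimization over continuous decisions. Section 5 proves part 3, and section 6 concludes.

*Remark* 1.2. As is customary, we ignore the exponentially small errors made in solving SDPs and taking matrix square roots. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the maximum norm. Derivatives are measured as multilinear forms with respect to $\|\cdot\|$.

## 2. Prior work

Without independence, the worst-case expectation of (1.2) under mean and covariance information is an SDP. See Delage and Ye [7], and see [19] for recent work on maxima of quadratics. Related programs approximate joint chance constraints [20].

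With independence, Owhadi et al. [17] reduce moment problems to products of finitely supported laws, which leaves a nonconvex program. Hanasusanto et al. [10] study the boundary of tractability for ambiguity sets with structural information, including independence. Bernstein approximations [16] exploit independence but need exponential moments. Sharp inequalities are known for special scalar problems, a recent example being [18]. The price of correlations of Agrawal et al. [2] compares independent and arbitrary couplings of *known* marginals, whereas here the marginals are chosen adversarially. We know of no earlier approximation scheme, or nearly tight approximation ratio, for the problem of section 1.

Several of our tools are borrowed. Comparing independent variables with disjointly supported ones is a classical theme [12], and our upper bound rests on Nemirovski's inequality [9]. Section 4 combines soft-maximum smoothing, as in high-dimensional normal approximation [5], with Lindeberg's replacement method, the perceptron argument, and the sampling technique of Lipton, Markakis, and Mehta [14]. Poisson-type surrogates appear in approximation schemes for other problems [6, 13]. Section 5 uses birthday repetition [1] and adapts a biclique-counting argument of Manurangsi [15].

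## 3. Semidefinite programming approximation

### 3.1. Two-sided bounds

We use Nemirovski's inequality in the following form [9]. If $X_1,\dots,X_M$ are independent centered random vectors in $\mathbb R^K$, then

$$\mathbb E\Big\|\sum_jX_j\Big\|^2\le\Lambda\sum_j\mathbb E\|X_j\|^2. \tag{3.1}$$

**Definition 3.1.** *A random vector $(\xi_1,\dots,\xi_M)$ is* exclusive *if, almost surely, at most one of its blocks is nonzero.*

Exclusive laws form a convex set. The next lemma converts them into product laws.

**Lemma 3.2.** *If $\xi$ is exclusive and centered, and $\mathbb E\xi_j\xi_j^T\preceq tI$ for all $j$, then $\mathbb Ef(\xi)\le V(2t)$.*

*Proof.* Let $T_1<T_2<\cdots$ be a Poisson process of rate one. Mark its points with independent copies $\xi^{(1)},\xi^{(2)},\dots$ of $\xi$, and set

$$\eta=\sum_{i\ge1}2e^{-T_i}\xi^{(i)}.$$

Since $\int_0^\infty4e^{-2s}ds=2$, the series converges in mean square, and $\eta_j$ is centered with covariance at most $2tI$.

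The block $\eta_j$ depends only on the marked points whose mark is nonzero in block $j$. These sets of marks are disjoint for different $j$, so the blocks of $\eta$ are independent. Finally,

$$\mathbb E[\eta\mid\xi^{(1)}]=2\,\mathbb E[e^{-T_1}]\,\xi^{(1)}=\xi^{(1)}.$$

Jensen's inequality gives $\mathbb Ef(\eta)\ge\mathbb Ef(\xi)$. ∎

**Theorem 3.3.** *We have $L(t/2)\le V(t)\le L(\Lambda t)$ and*

$$\tfrac12\big(L(1)-f(0)\big)\le\Pi\le\Lambda\big(L(1)-f(0)\big). \tag{3.2}$$

*Proof.* The dual of (1.3) maximizes $\sum_{j,k}(b_kp_{jk}+a_{jk}^Ty_{jk})$ subject to

$$\begin{bmatrix}Y_{jk}&y_{jk}\\y_{jk}^T&p_{jk}\end{bmatrix}\succeq0,\qquad\sum_{j,k}p_{jk}=1,\qquad\sum_ky_{jk}=0,\qquad\sum_kY_{jk}=tI.$$

Both programs are strictly feasible, so their values are equal and attained. Take a dual optimum. With probability $p_{jk}$, let block $j$ equal $y_{jk}/p_{jk}$ and let the other blocks vanish. This vector satisfies the hypotheses of Lemma 3.2, and its expected loss is at least $L(t)$. Hence $L(t)\le V(2t)$.

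For the upper bound, let $(c,q_j,Q_j)$ be feasible in (1.3) and put $s_k=\sqrt{c-b_k}$. By the Schur complement, we can write

$$a_{jk}-q_j=2s_kg_{jk},\qquad g_{jk}g_{jk}^T\preceq Q_j,$$

with $g_{jk}=0$ if $s_k=0$. Let $B_j$ have rows $g_{jk}^T$, and write $|\zeta|_j=(\zeta^TQ_j\zeta)^{1/2}$. Then $\|B_j\zeta\|\le|\zeta|_j$, and

$$f(\xi)=c+\sum_jq_j^T\xi_j+h\Big(\sum_jB_j\xi_j\Big),\qquad h(z):=\max_k(2s_kz_k-s_k^2)\le\|z\|^2. \tag{3.3}$$

By (3.1), every law in $\mathcal D_t$ satisfies $\mathbb Ef\le c+\Lambda t\sum_j\operatorname{tr}Q_j$. Hence $V(t)\le L(\Lambda t)$.

Every feasible $c$ is at least $f(0)$. Therefore $L(\alpha t)-f(0)\le\alpha(L(t)-f(0))$ for $\alpha\ge1$, which gives (3.2). ∎

The constraints of (1.3) are linear in $(a_{jk},b_k)$. The program therefore remains an SDP when these coefficients are affine in decision variables.

### 3.2. The cost of ignoring independence

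Let $U(t)$ be the supremum of $\mathbb Ef(\xi)$ over all centered $\xi\in\mathbb R^{Mm}$ with covariance at most $tI$. This is the relaxation used in [4]. Clearly $U\ge V$, and mixing laws shows that $U$ is concave.

**Corollary 3.4.** *If $f(\xi)=\psi(v^T\xi)$ with $\psi$ convex and piecewise linear, then $V(t)\le U(t)\le V(2t)$ and $U(1)-f(0)\le2\Pi$.*

*Proof.* Assume $v=(v_1,\dots,v_M)\neq0$. Let $\xi$ be admissible for $U(t)$ and put $S=v^T\xi$. Independently of $S$, choose $j$ with probability $|v_j|^2/|v|^2$. Set block $j$ to $Sv_j/|v_j|^2$ and the other blocks to zero.

The resulting vector is exclusive and centered, its block covariances are at most $tI$, and its inner product with $v$ is $S$. Lemma 3.2 gives $U(t)\le V(2t)$. By concavity, $U(1)-f(0)\le2(U(1/2)-f(0))\le2\Pi$. ∎

For fixed $x$, the loss in (1.1) has this form. Suppose that $\hat x$ maximizes the relaxed objective of [4] over $\mathcal X$. Then its true worst-case utility is at least the optimal value of (1.1) with the covariance bounds in the objective doubled. This holds for any number of blocks and any concave piecewise linear utility.

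*Example* 3.5. No constant bound holds for general losses. Let $m=1$, let $h_1,\dots,h_M$ be the rows of a Hadamard matrix, and let $f(\xi)=\max_k|h_k^T\xi|$, so that $K=2M$. A uniformly random signed row has covariance $I$, so $U(1)\ge M$. On the other hand, (3.1) gives $V(1)\le\sqrt{\Lambda M}$.

## 4. An approximation scheme

We merge the blocks into a small number of groups, each of which ranges over a convex set of laws. We then search these sets.

Solve (1.3) with $t=1$. If $L(1)=f(0)$, then $\Pi=0$. Otherwise scale $f$ so that $L(1)-f(0)=1$, and use the representation (3.3) given by an optimal solution. With $\tau_j=\operatorname{tr}Q_j$, we have

$$\min_ks_k^2+\sum_j\tau_j=1,\qquad\Pi\ge\tfrac12.$$

It therefore suffices to maximize $\mathbb Eh(\sum_jB_j\xi_j)$ over $\mathcal D_1$ with additive error $O(\epsilon)$. Blocks with $\tau_j=0$ have $B_j=0$ and are set to zero.

Since $\min_ks_k\le1$, we have $h(z)\ge-2\|z\|-1$. Any piece that is active at $z$ therefore satisfies

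$$s_k\le1+2\|z\|. \tag{4.1}$$

It follows that

$$|h(z)|\le(1+\|z\|)^2,\qquad|h(z)-h(z')|\le4(1+\|z\|+\|z'\|)\,\|z-z'\|. \tag{4.2}$$

### 4.1. Reduction to few blocks

**Lemma 4.1.** *There are a smooth function $\tilde h$ and a number $1\le H\le(\Lambda/\epsilon)^{O(1)}$ such that*

$$|\tilde h(z)-h(z)|\le\epsilon\,\frac{1+\|z\|^2}{1+\Lambda},\qquad\|D^i\tilde h(z)\|\le H\quad(i=2,3,4).$$

*Proof.* The soft maximum $\operatorname{sm}_\vartheta(y)=\vartheta\ln\sum_{k\le K}e^{y_k/\vartheta}$ exceeds $\max_ky_k$ by at most $\vartheta\ln K$. For $1\le i\le4$, its $i$th derivative has norm $O(\vartheta^{1-i})$. Indeed, this derivative is $\vartheta^{1-i}$ times a joint cumulant of the direction vectors under the probability weights proportional to $e^{y_k/\vartheta}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,3/2]$ and 0 on $[2,\infty)$. For $R=1,2,4,\dots$, let

$$\chi_R(z)=\chi\big(\operatorname{sm}_{1/(2\ln2K)}(z/R,-z/R)\big).$$

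This function equals 1 for $\|z\|\le R$ and 0 for $\|z\|\ge2R$, and $\|D^i\chi_R\|=O((\Lambda/R)^i)$. The functions $\phi_1=\chi_1$ and $\phi_R=\chi_R-\chi_{R/2}$ form a partition of unity with bounded overlap. For $R>1$, the support of $\phi_R$ lies in $\{R/2\le\|z\|\le2R\}$.

Put $\theta=\epsilon/(1+\Lambda)$. Let $h_R$ be the soft maximum, with $\vartheta=\theta R^2/(4\ln K)$, of the pieces of $h$ that have $s_k\le5R$. By (4.1), on the support of $\phi_R$ we have

$$|h_R-h|\le\theta R^2/4\le\theta(1+\|z\|^2),\qquad\|D^ih_R\|\le(\Lambda/\theta)^{O(1)}R^{2-i}\quad(0\le i\le4).$$

By Leibniz's rule, $\tilde h=\sum_R\phi_Rh_R$ has the required properties. ∎

Set $\kappa=\epsilon/(7H\Lambda)$. Each block with $\tau_j\ge\kappa^3$ forms a group by itself. Pack the other blocks into groups $G$ of weight $\tau_G:=\sum_{j\in G}\tau_j\le2\kappa^3$, all but one of weight at least $\kappa^3$. The number $r$ of groups is at most $\kappa^{-3}+1$. For $j\in G$, put $\pi_j=\tau_j/\tau_G$.

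**Definition 4.2.** *A family of independent vectors $(\zeta_j)$ is* admissible *if $\mathbb E\zeta_j=0$ and $\mathbb E\zeta_j\zeta_j^T\preceq I/\pi_j$. Its* group variables *are $Z_G=B_{J_G}\zeta_{J_G}$, where $J_G\in G$ equals $j$ with probability $\pi_j$. Its* thinning *is $\xi_j=\beta_j\zeta_j$, where $\beta_j$ is Bernoulli with mean $\pi_j$. All these random choices are independent.*

The law of the thinning belongs to $\mathcal D_1$. The group variables are independent and centered, with $\mathbb E\|Z_G\|^2\le\tau_G$.

**Lemma 4.3.** *The inequality*

$$\Big|\mathbb Eh\Big(\sum_jB_j\xi_j\Big)-\mathbb Eh\Big(\sum_GZ_G\Big)\Big|\le3\epsilon \tag{4.3}$$

*holds whenever $\xi$ is the thinning of an admissible family. Conversely, for every law in $\mathcal D_1$ there is an admissible family for which* (4.3) *holds.*

*Proof.* By (3.1), replacing $h$ by $\tilde h$ changes each expectation by at most $\epsilon$. Write $X_j=B_j\xi_j$. We replace $\sum_{j\in G}X_j$ by $Z_G$ one group at a time, and show that each replacement costs at most $\epsilon\tau_G$. In a singleton group we take $\zeta_j=\xi_j$ and nothing changes. So assume $\tau_G\le2\kappa^3$.

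Let $g(z)=\mathbb E\tilde h(z+Y)$, where $Y$ is the current contribution of the other groups. Put $g_0(z)=g(z)-g(0)-Dg(0)z$. For independent centered $X$ and $X'$, two applications of Taylor's formula give

$$
\begin{aligned}
&\mathbb E[g(X+X')-g(X)-g(X')+g(0)]\\
&\qquad=\int_0^1\!\!\int_0^1(1-s)(1-s')\,\mathbb E\,D^4g(sX+s'X')[X,X,X',X']\,ds\,ds'.
\end{aligned}
$$

This is at most $H\,\mathbb E\|X\|^2\,\mathbb E\|X'\|^2$ in absolute value. Applying it to successive partial sums and using (3.1), we obtain

$$\Big|\mathbb Eg\Big(\sum_{j\in G}X_j\Big)-g(0)-\sum_{j\in G}\mathbb Eg_0(X_j)\Big|\le H\Lambda\tau_G^2. \tag{4.4}$$

For a thinning, $\sum_{j\in G}\mathbb Eg_0(X_j)=\mathbb Eg(Z_G)-g(0)$. This proves the first assertion.

For the converse, we enlarge the small values of $\xi_j$ and make them rarer. For $|x|_j>0$, let $\lambda(x)=\max(1,\kappa/|x|_j)$. Weight the law of $\xi_j$ on $\{|x|_j>0\}$ by $\pi_j^{-1}\lambda(x)^{-2}$, and take its image under $x\mapsto\lambda(x)x$. The total mass is at most $\tau_G/\kappa^2\le1$. Put the remaining mass at zero, and let $\zeta_j'$ have the resulting law. Then

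$$\mathbb E\zeta_j'\zeta_j'^T\preceq I/\pi_j,\qquad\mathbb E|\zeta_j'|_j\le\tau_G/\kappa,$$

where the second bound holds because nonzero values have $|\zeta_j'|_j\ge\kappa$.

The quadratic Taylor terms of $\lambda^{-2}g_0(\lambda B_jx)$ and $g_0(B_jx)$ agree. The two expressions are equal when $|x|_j\ge\kappa$, and otherwise they differ by at most $H\kappa|x|_j^2$. Hence

$$|\pi_j\mathbb Eg_0(B_j\zeta_j')-\mathbb Eg_0(X_j)|\le H\kappa\tau_j.$$

The variables $\zeta_j=\zeta_j'-\mathbb E\zeta_j'$ are admissible. Since $\|Dg_0(z)\|\le H\|z\|$, centering changes $\mathbb Eg_0(B_j\zeta_j')$ by at most $2H(\tau_G/\kappa)^2$. Together with (4.4), the cost for the group is at most

$$H\Lambda\tau_G^2+H\kappa\tau_G+2H\tau_G^2/\kappa^2\le7H\Lambda\kappa\,\tau_G=\epsilon\tau_G.\qquad∎$$

### 4.2. Discretization and search

Put $\rho=\epsilon/(48r\Lambda)$ and $T=\max(1,4\max_ks_k/\epsilon)$.

**Lemma 4.4.** *One can construct a set $\mathcal N\subset\mathbb R^K$ of cardinality*

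$$N\le(3+\log_2T)\,\min\big\{M(2K+1)^{1/\rho^2},\ (2/\rho+1)^K\big\} \tag{4.5}$$

*such that, whenever $|\zeta|_j\le2T$, some $z\in\mathcal N$ satisfies $\|B_j\zeta-z\|\le\rho\max(1,2|\zeta|_j)$.*

*Proof.* For each power of two $R\in[1,4T]$, it suffices to approximate $B_j\zeta$ within $\rho R$ on $\{|\zeta|_j\le R\}$. A grid in $[-R,R]^K$ gives the second bound.

For the first, write $g_{jk}=Q_j^{1/2}w_k$ with $|w_k|\le1$, and put $x=Q_j^{1/2}\zeta$. Start from $\hat x=0$. While some $k$ has $|w_k^T(x-\hat x)|>\rho R$, add $\pm\rho Rw_k$ to $\hat x$, with the sign of this inner product. Each step lowers $|x-\hat x|^2$ by at least $\rho^2R^2$, so there are at most $\rho^{-2}$ steps. Include $(w_k^T\hat x)_k$ in $\mathcal N$ for every $j$ and every signed sequence of at most this length. ∎

Let $\mathcal P_G$ be the set of laws $p$ on $\mathcal N$ for which some admissible $Z_G$ can be coupled with $\hat Z_G\sim p$ so that $\mathbb E\|Z_G-\hat Z_G\|^2\le9\rho^2$. This set is semidefinite representable. Indeed, $p\in\mathcal P_G$ exactly when $p_z=\sum_{j\in G}p_{jz}$ for a solution of

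$$
\begin{gathered}
\begin{bmatrix}Y_{jz}&y_{jz}\\y_{jz}^T&p_{jz}\end{bmatrix}\succeq0,\qquad\sum_zp_{jz}=\pi_j,\qquad\sum_zy_{jz}=0,\qquad\sum_zY_{jz}\preceq I,\\
\sum_{j,z}\frac{\|B_jy_{jz}-p_{jz}z\|^2}{p_{jz}}\le9\rho^2,
\end{gathered}\tag{4.6}
$$

where $0/0=0$. Given a coupling, take the moments of $\zeta_j$ on the event $\{J_G=j,\hat Z_G=z\}$ and apply Jensen's inequality. Given a solution, let $\zeta_j=y_{jz}/p_{jz}$ with probability $p_{jz}/\pi_j$.

For $p_G\in\mathcal P_G$, define the multilinear function

$$\Phi\big((p_G)_G\big)=\mathbb Eh\Big(\sum_G\hat Z_G\Big),$$

with the groups independent. The root mean square of $\|\sum_G(Z_G-\hat Z_G)\|$ is at most $3r\rho$. So (4.2) and the Cauchy–Schwarz inequality give

$$\Big|\Phi-\mathbb Eh\Big(\sum_GZ_G\Big)\Big|\le4(1+2\sqrt\Lambda+3r\rho)\,3r\rho\le\epsilon. \tag{4.7}$$

**Theorem 4.5.** *The number and the law in part 2 of Theorem 1.1 can be computed in time $\exp(\operatorname{poly}(\log N,\log K,1/\epsilon))\operatorname{poly}(\ell)$. This is at most $\exp(\operatorname{poly}(\log\ell,1/\epsilon))$.*

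*Proof.* We first show that

$$\max\Phi\ge V(1)-c-5\epsilon. \tag{4.8}$$

Take any admissible family. Set $\zeta_j$ to zero when $|\zeta_j|_j>T$, and then recenter it. The new family is admissible and satisfies $|\zeta_j|_j\le2T$. Each $Z_G$ moves by at most $2\tau_G/T$ in expected norm. Since $h$ is $(2\max_ks_k)$-Lipschitz, $\mathbb Eh(\sum_GZ_G)$ changes by at most $\epsilon$. Rounding by Lemma 4.4 has mean squared error at most $5\rho^2$, so it yields laws in $\mathcal P_G$. Now (4.8) follows from Lemma 4.3 and (4.7).

Next we replace each $\mathcal P_G$ by a short list. Let $\omega(z)=1+\|z\|^2$, and let $\mathcal Y$ be the set of sums of $r-1$ points of $\mathcal N$. Define a linear map into $\mathbb R^{\mathcal Y}$ by

$$\Gamma(p)_y=\sum_zp_z\,\frac{h(y+z)}{\omega(y)}.$$

Every $p\in\mathcal P_G$ has $\sum_zp_z\|z\|^2\le(1+3\rho)^2\le4$. Thus $\Gamma(p)$ lies in the convex hull of zero and the $N$ vectors

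$$\Big(\frac{5h(y+z)}{\omega(y)\omega(z)}\Big)_{y\in\mathcal Y},\qquad z\in\mathcal N.$$

By (4.2), their entries lie in $[-15,15]$.

Put $\gamma=\epsilon/(10r^3)$. By Hoeffding's inequality and a union bound over $\mathcal Y$, every point of this hull is within $\gamma$ of an average of $n_1=O(\gamma^{-2}r\log(2N))$ of its generators. Enumerate these averages. For each one, use (4.6) to find a $p\in\mathcal P_G$ with $\Gamma(p)$ within $\gamma$ of it, if there is one. This gives a list of at most $(N+1)^{n_1}$ laws. Every member of $\mathcal P_G$ has a representative on the list whose image under $\Gamma$ is within $2\gamma$ of its own.

Replacing one $p_G$ by its representative changes $\Phi$ by at most

$$2\gamma\,\mathbb E\,\omega\Big(\sum_{G'\ne G}\hat Z_{G'}\Big)\le2\gamma(1+4r^2)\le\epsilon/r.$$

Trying all combinations of listed laws therefore finds a value $\hat\Phi\ge V(1)-c-6\epsilon$.

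Recover an admissible family from (4.6) and return its thinning $F$, together with $\hat\Pi=c+\hat\Phi-4\epsilon-f(0)$. By (4.3) and (4.7),

$$\mathbb E_Ff-f(0)\ge\hat\Pi\ge\Pi-10\epsilon.$$

Since $\Pi\ge1/2$, running the procedure with $\epsilon/20$ gives the required accuracy.

The quantities $r$, $1/\rho$, and $1/\gamma$ are polynomial in $\log K$ and $1/\epsilon$, which gives the first time bound. If $\Pi>0$, then two pieces of $f$ differ in some slope coordinate. A two-point law on that coordinate shows that $\Pi\ge2^{-\operatorname{poly}(\ell)}$ before scaling. Hence $\log T\le\operatorname{poly}(\ell)$, and (4.5) gives the second bound. ∎

### 4.3. Consequences for decision problems

For the knapsack objective, an additive version of the scheme runs in polynomial time.

**Corollary 4.6.** *Let $f(\xi)=\psi(v^T\xi)$, where $\psi$ is convex, piecewise linear, and $\bar a$-Lipschitz. Then $V(1)$ can be computed within $\epsilon\bar a|v|$ in time $\exp(\operatorname{poly}(1/\epsilon))\operatorname{poly}(\ell)$.*

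*Proof.* Scale so that $\bar a=|v|=1$. Replace $\psi$ by the maximum of its supporting lines at the multiples of $\epsilon$ in $[-1/\epsilon,1/\epsilon]$. The error at $y$ is at most $2\epsilon+2(|y|-1/\epsilon)_+\le2\epsilon+\epsilon y^2/2$, so $V(1)$ changes by at most $3\epsilon$.

Now $K=O(\epsilon^{-2})$, $f(0)-b_k\le2/\epsilon$, and $\Pi\le1$. If $L(1)-f(0)\le\epsilon/\Lambda$, return $f(0)$, which is accurate by (3.2). Otherwise $T=\operatorname{poly}(1/\epsilon)$. Apply Theorem 4.5 with the grid bound in (4.5), and rescale $\epsilon$. ∎

The scheme also supports optimization over continuous decisions.

**Corollary 4.7.** *Let the coefficients of $f_x$ be affine in $x\in\mathcal C$. Assume that $\mathcal C$ is a convex body with a polynomial-time separation oracle and known radii of an inscribed and a circumscribed ball. Write $V_x$ and $\Pi_x$ for the worst-case loss over $\mathcal D_1$ and the premium. For $\delta>0$, one can find $\hat x\in\mathcal C$ with*

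$$V_{\hat x}\le\min_{x\in\mathcal C}V_x+\epsilon\Pi_{\hat x}+\delta$$

*in time $\exp(\operatorname{poly}(\log\ell,1/\epsilon))$, where $\ell$ includes the encodings of $\delta$ and the radii.*

*Proof.* Given $x$, compute the thinning $\xi_j=\beta_j\zeta_j$ of Theorem 4.5 with accuracy $\epsilon/2$. Let $\xi'=\xi$ if $\sum_j\beta_j\le n_0$, and let $\xi'=0$ otherwise. Conditionally on $\beta$, the vector $\xi$ is centered. Jensen's inequality therefore gives $\mathbb Ef_y(\xi')\le\mathbb Ef_y(\xi)\le V_y$ for every $y$.

Since $\sum_j\pi_j=r$, Markov's inequality and (3.1), applied conditionally on $\beta$, give

$$\mathbb E\Big\|\sum_jB_j(\xi_j-\xi_j')\Big\|^2\le\Lambda\sum_j\tau_j\,\mathbb P\Big(\sum_{i\ne j}\beta_i\ge n_0\Big)\le\frac{\Lambda r}{n_0}.$$

By (4.2), some $n_0=\operatorname{poly}(\Lambda/\epsilon)$ ensures $\mathbb Ef_x(\xi')\ge V_x-\epsilon\Pi_x$. The vector $\xi'$ has at most $(MN+1)^{n_0}$ atoms. Taking a subgradient of $y\mapsto\mathbb Ef_y(\xi')$ at $x$, we obtain an affine function $\phi_x$ with

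$$\phi_x(y)\le V_y\quad\forall y,\qquad\phi_x(x)\ge V_x-\epsilon\Pi_x.$$

If $\Pi_x=0$, use $\xi'=0$ instead.

Run the ellipsoid method with the cut $\phi_x(y)\le\phi_x(x)$ at each feasible center $x$. The $\delta$-optimal points contain a copy of $\mathcal C$ scaled by $2^{-\operatorname{poly}(\ell)}$. So after polynomially many steps, either one of them is cut off or some $\phi_x$ is constant. In both cases, some center satisfies $\phi_x(x)\le\min_yV_y+\delta$. Return the feasible center with the smallest $\phi_x(x)$. ∎

## 5. Hardness of approximation

ETH states that 3-SAT cannot be solved in time subexponential in the number of variables. With the sparsification lemma [11] and Dinur's quasi-linear PCP [8], it implies that there are constants $\epsilon_0\in(0,1)$ and $C_0>0$ with the following property. No algorithm with running time $\exp(O(n/(\ln n)^{C_0}))$ distinguishes satisfiable 3-CNF formulas with $n$ clauses from *far* formulas, in which every assignment violates at least $\epsilon_0n$ clauses.

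We first construct a loss whose worst-case expectation differs by a constant factor between the two cases. We then subtract a threshold, and use concentration to make the ratio of the premiums nearly logarithmic.

### 5.1. A counting lemma

A set of literals *covers* a clause if it contains a satisfying assignment of that clause's variables. Two sets of literals are *compatible* if no literal of one has its negation in the other.

**Lemma 5.1.** *Consider a far formula. Draw $W\le n$ clauses independently and uniformly, and then choose, possibly at random, a set of literals covering them. Two independent outcomes of this experiment are compatible with probability at most $\exp(-c_0W^2/n)$, where $c_0=(\epsilon_0/21)^2$.*

*Proof.* Call this probability $p$. Draw $s$ left outcomes and $s$ right outcomes, all independent. By two applications of Jensen's inequality, all left–right pairs are compatible with probability at least $p^{s^2}$. In that event, the union $A$ of the left sets is compatible with the union $B$ of the right sets.

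Fix a compatible pair $(A,B)$. There are at most $2^{12n}$ such pairs. A variable that occurs in both sets has a single value, the same in each. So the clauses covered by both sets can be satisfied simultaneously, and there are at most $(1-\epsilon_0)n$ of them. One of the two sets therefore covers at most $(1-\epsilon_0/2)n$ clauses. It must cover all $sW$ clauses drawn on its side. Consequently,

$$p^{s^2}\le2^{12n}e^{-\epsilon_0sW/2}.$$

For $s=\lceil20n/(\epsilon_0W)\rceil\le21n/(\epsilon_0W)$, the right side is at most $e^{-n}$. ∎

### 5.2. The reduction

In this section $r$ and $w$ are positive integers, $d=1600r$, and

$$rw^2\ge n(\ln n)^2,\qquad dw\le n,\qquad4^w\ge2d^2. \tag{5.1}$$

Create one block for each $w$-tuple of clauses, so that $M=n^w$. A *label* of a block is an assignment of the variables in its clauses that satisfies all of these clauses. A block has at most $8^w$ labels. We may assume that it has at least one, since otherwise the formula is unsatisfiable.

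Take $m=16^w$ and put $\sigma=\sqrt{mM}$. The Kerdock construction [3] gives, in time polynomial in $m$, a family of $m/2+1$ rational orthonormal bases of $\mathbb R^m$ in which vectors from different bases have inner product $\pm m^{-1/2}$. Within each block, assign a different basis to each label.

Let $f^\circ$ be the maximum of all linear functions $\sum_{j\in S}u_j^T\xi_j$ obtained as follows. Choose a set $S$ of at most $d$ blocks, choose pairwise compatible labels for them, and let each $u_j$ be a signed vector from the basis of the chosen label. The number of pieces, the input length, and the construction time are all at most

$$\exp(O(dw\ln n)). \tag{5.2}$$

**Lemma 5.2.** *Assume* (5.1) *and let $n$ be large. If the formula is satisfiable, then some law in $\mathcal D_1$ has $\mathbb Ef^\circ\ge\sigma\sqrt d/2$. If the formula is far, then every law in $\mathcal D_1$ has $\mathbb Ef^\circ\le\sigma\sqrt d/8$.*

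*Proof.* Suppose that the formula is satisfiable, and label all blocks by one satisfying assignment. Independently for each $j$, with probability $d/M$ let $\xi_j$ be $\sigma/\sqrt d$ times a uniformly random signed vector from the basis of its label. Otherwise let $\xi_j=0$. Each block has covariance $I$. The number $X$ of nonzero blocks has mean $d$ and variance at most $d$. Therefore

$$\mathbb Ef^\circ\ge\frac\sigma{\sqrt d}\,\mathbb E\min(X,d)\ge\frac\sigma{\sqrt d}\Big(d-\frac{\sqrt d}2\Big)\ge\frac{\sigma\sqrt d}2.$$

Now suppose that the formula is far, and fix a law in $\mathcal D_1$. Note that $\mathbb E|\xi|^2\le\sigma^2$. Call a label of block $j$ *listed* if its basis contains a vector $u$ with $|u^T\xi_j|>|\xi_j|/d$. If $\lambda\ge1$ labels are listed, adding one suitably signed vector for each of them gives

$$\lambda/d\le\sqrt{\lambda+\lambda^2/\sqrt m}.$$

By (5.1), this forces $\lambda\le2d^2$.

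Call a label *heavy* if it is listed and $|\xi_j|>\sigma/d$. By Markov's inequality, the expected number of heavy labels of block $j$ is at most $2d^4/M$. So there is a probability distribution $P_j$ on the labels of $j$ such that each label $A$ is heavy with probability at most $(2d^4/M)P_j(A)$.

Let $E$ be the event that some $2r$ distinct blocks have pairwise compatible heavy labels. By independence and a union bound, $\mathbb P(E)$ is at most $(2d^4)^{2r}$ times the probability of pairwise compatibility in the following experiment. Draw $2r$ blocks independently and uniformly, and label each from its distribution $P_j$. Apply Lemma 5.1, with $W=rw$, to the union of the first $r$ labels and the union of the last $r$. By (5.1), for large $n$,

$$\mathbb P(E)\le(2d^4)^{2r}e^{-c_0r^2w^2/n}\le\exp\big(r[2\ln(2n^4)-c_0(\ln n)^2]\big)\le\frac1d.$$

Outside $E$, split the terms of any piece of $f^\circ$ into three kinds:

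- Terms with unlisted labels contribute at most $|\xi|$ in total.
- Terms with $|\xi_j|\le\sigma/d$ contribute at most $\sigma$ in total.
- The remaining terms have heavy labels. There are fewer than $2r$ of them, so they contribute at most $\sqrt{2r}\,|\xi|$.

On $E$, we use $f^\circ\le\sqrt d\,|\xi|$, which gives $\mathbb E[f^\circ1_E]\le\sigma\sqrt{d\,\mathbb P(E)}\le\sigma$. Altogether,

$$\mathbb Ef^\circ\le(3+\sqrt{2r})\sigma\le5\sqrt r\,\sigma=\sigma\sqrt d/8.\qquad∎$$

**Theorem 5.3.** *Part 3 of Theorem 1.1 holds with $C=2C_0+4$.*

*Proof.* Let $\theta=\lceil\sigma\sqrt d/4\rceil$ and $f=\max(0,f^\circ-\theta)$. This loss has the form (1.2), and $f(0)=0$. For a satisfiable formula and large $n$, Lemma 5.2 gives $\Pi\ge\sigma\sqrt d/5$.

The function $f^\circ$ is 1-Lipschitz in each block. By the Efron–Stein inequality, every law in $\mathcal D_1$ has

$$\operatorname{Var}f^\circ\le\sum_j\mathbb E|\xi_j|^2\le\sigma^2.$$

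For a far formula, $\theta-\mathbb Ef^\circ\ge\sigma\sqrt d/8$. Since $(y-a)_+\le y^2/(4a)$ for $a>0$,

$$\mathbb Ef\le\frac{\operatorname{Var}f^\circ}{4(\theta-\mathbb Ef^\circ)}\le\frac{2\sigma}{\sqrt d}.$$

Any algorithm with ratio less than $d/10$ therefore distinguishes the two cases.

First take $w=\lceil(\ln n)^{C_0+3}\rceil$ and $r=\lceil n(\ln n)^2/w^2\rceil$. Then (5.1) holds for large $n$, and (5.2) is $\exp(O(n/(\ln n)^{C_0}))$. Also $K\to\infty$ and $\ln K\le n$, so

$$\frac d{10}>\frac n{(\ln n)^{2C_0+4}}\ge\frac{\ln K}{(\ln\ln K)^{2C_0+4}}.$$

A polynomial-time algorithm with this last ratio would contradict ETH.

Next let $r$ be an arbitrary constant and take $w=\lceil\sqrt n\ln n\rceil$. Again (5.1) holds for large $n$, and now $\log\ell=O(\sqrt n(\ln n)^2)$. For $\nu<2$, a running time of $\exp(O((\log\ell)^\nu))$ is at most $\exp(n^{1-\Omega(1)})$, as is the time of the reduction. Since $d$ is an arbitrarily large constant, ETH excludes every constant ratio. ∎

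## 6. Conclusions

For convex piecewise linear losses of independent blocks with known means, covariance bounds, and unrestricted support, a small SDP approximates the premium within $O(\log K)$. Under ETH this is optimal in polynomial time up to a power of $\log\log K$, while quasi-polynomial time suffices for any fixed accuracy. The knapsack objective of [4] is easier. Its zero-correlation relaxation loses at most a factor of two in covariance, and it can be evaluated to any fixed additive accuracy in polynomial time.

The approximation scheme has large exponents and is meant as a complexity result; the SDP (1.3) is the practical method. The hardness proof uses blocks of growing dimension, so the approximability for scalar blocks remains open. Support constraints also remain open, because Lemmas 3.2 and 4.3 both enlarge the values that a block can take.
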